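# What Does the Nadaraya–Watson Sketch Compute? Row Collapse, a Sharp Threshold, and a Better Query Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

The Nadaraya–Watson sketch (NWS) answers a regression query by adding label sums over $R$ hash tables, adding counts over the same tables, and dividing. As $R\to\infty$ this is kernel regression. We ask what it computes before that limit. For signed random projections with $k\sim\alpha d$ bits and uniform data in dimension $d\to\infty$, we find the limiting mean squared distance from kernel regression, for all bounded labels and all exponential growth rates of $R$. With $e^{o(d)}$ rows, the sketch is no more accurate than one row. With $e^{\rho d}$ rows and $\rho$ below an explicit threshold, individual rows still carry a constant share of the weight, and the sketch smooths at too small a bandwidth. For large $\alpha$ the threshold is about $1.29^d$ rows. A different query rule, applied to the same sketch, has mean squared error at most $1/R+o(1)$.

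## 1 Introduction

Kernel regression is a flexible predictor, but each query requires a pass over the data. Daghaghi, Coleman, Geordie and Shrivastava (2023) replace that pass with $R$ hash-table lookups, and use the resulting sketch to predict losses during network training.

Their design involves a choice. One can combine the rows and then divide, or divide within each row and then combine. They take the first option because the second is biased, and they state that $O(1/\epsilon^2)$ rows then give error $\epsilon$. The first option certainly removes the bias when $R=\infty$. How many rows does it take to remove it, and what does the sketch return in the meantime?

We answer both questions in high dimension. Kernel regression averages the labels of points whose inner product with the query is close to a number $q_1$. A single bucket averages at a larger inner product $q_0$. We show that the sketch moves along an explicit decreasing curve $(q_m)_{0\le m\le1}$, where $m$ is determined by $(\log R)/d$.

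**Our Contributions:**

1. We prove that the sketch averages at inner product $q_m$, and that its squared row weights have expected sum $1-m+o(1)$. For $0<m<1$, the total mass of the queried buckets has an $m$-stable limit law (Theorem 3.6).
2. We obtain the exact limiting error for all bounded labels (Theorem 3.7). With $e^{o(d)}$ rows, combining first keeps all the bias of dividing first and loses its variance reduction.
3. We find the sharp number of rows, $e^{\rho_cd+o(d)}$. At any smaller exponential rate, the sketch can return $+1$ where kernel regression returns $-1$ (Corollary 3.8). The stated $O(1/\epsilon^2)$ guarantee therefore fails even for uniform data.
4. We show that perturbing the query and dividing first attains root mean squared error $\epsilon+o(1)$ with $1/\epsilon^2$ rows.

## 2 Background

### 2.1 Nonparametric Regression

Let $\sigma$ be the uniform probability measure on $S^{d-1}$. The data $(X_i,y_i)_{i\le N}$ are i.i.d., with $X_i\sim\sigma$ and $|y_i|\le1$. Put $f(z)=\mathbb E[y_i\mid X_i=z]$. For a kernel $\kappa$, the Nadaraya–Watson estimator is
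$$\hat f(x)=\frac{\sum_i y_i\,\kappa(x\cdot X_i)}{\sum_i\kappa(x\cdot X_i)}.$$
We write $f=\sum_{\ell\ge0}f_\ell$ for the decomposition into spherical harmonics in $L^2(\sigma)$.

### 2.2 Locality-Sensitive Hashing

The $k$-bit signed random projection is $h(z)=\operatorname{sign}(Gz)$, where $G$ is a $k\times d$ standard Gaussian matrix. Two points with inner product $t$ collide with probability
$$\kappa(t)=(1-\arccos(t)/\pi)^k.$$
This is our kernel. We call the rows of $G$ *hyperplanes* and reserve *row* for a row of the sketch.

### 2.3 Nadaraya–Watson Sketch

The NWS draws hashes $h_1,\dots,h_R$ independently of each other and of the data. The entry $S_t[r,j]$ is the sum of the labels with $h_r(X_i)=j$, and $S_b[r,j]$ is their number. With the convention $0/0=0$, it returns
$$F_R(x)=\frac{\sum_r S_t[r,h_r(x)]}{\sum_r S_b[r,h_r(x)]}.$$

Throughout,
$$d\to\infty,\qquad k/d\to\alpha\in(0,\infty),\qquad (\log R)/d\to\rho\in[0,\infty),\qquad N\ge2^k.$$
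The scale $k\asymp d$ is the one on which the kernel becomes local. The condition on $N$ asks for at least one data point per column on average. The label distribution may depend on $d$, and all error terms are uniform over it and over $N$. We write "w.h.p." for "with probability tending to one".

## 3 Algorithm

Algorithm 1 changes only how the sketch is read. With $\tau=1$ it is the divide-first rule. We will see that the right choice is $\tau=q_1/q_0$, which depends only on $\alpha$.

> **Algorithm 1: Perturbed query**
>
> **Input:** sketch $(S_t,S_b)$, query $x$, parameter $\tau\in(0,1]$
>
> 1. For each $r\le R$, draw $x_r$ independently and uniformly from $\{z\in S^{d-1}:x\cdot z=\tau\}$.
> 2. **Return** $\displaystyle A_{R,\tau}(x)=\frac1R\sum_r\frac{S_t[r,h_r(x_r)]}{S_b[r,h_r(x_r)]}$.

We first define the curve $q_n$. We then study one unusually large bucket, because such buckets dominate $F_R$, and finally combine the rows.

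### 3.1 Theory: The Constants

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Put $\lambda=\varphi/\Phi$ and $v(u)=-\lambda'(u)=\lambda(u)(u+\lambda(u))$. Sampford (1953) proved that $0<v<1$ and that $v$ is strictly decreasing.

For $n\ge0$ and $0\le q<1$, let $U\sim N(0,b)$ with $b=q/(1-q)$, and define
$$\psi(n,q)=2\,\mathbb E\,\Phi(U)^{n+1},\qquad [H]_{n,q}=\frac{2\,\mathbb E[H(U)\Phi(U)^{n+1}]}{\psi(n,q)},$$
$$\Psi(n,q)=\alpha\log\psi(n,q)+\tfrac n2\log(1-q)+\tfrac12\log(1+nq).$$
Integration by parts gives $[uH]=b[H'+(n+1)\lambda H]$. Taking $H=u$ and $H=\lambda$ yields
$$(1-q)[u^2]=q+q(n+1)[u\lambda],\qquad [u\lambda]=nq[\lambda^2],\qquad [v]=(1+nq)[\lambda^2].\tag{1}$$
The function $\Psi$ and the fixed-point equation below come from the replica calculation of Weigt and Engel (1996).

**Lemma 3.1.** *The equation $q=\alpha[v]_{n,q}$ has a unique solution $q_n=q_n(\alpha)$ in $[0,1)$. It is positive, analytic in $(n,\alpha)$, and strictly decreasing in $n$. The function $\Lambda(n)=\Psi(n,q_n)$ is not affine, and*
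$$\Lambda(n)=\int_0^\alpha\log\psi(n,q_n(\beta))\,d\beta,\qquad \Lambda'(0)=\int_0^\alpha[\log\Phi]_{0,q_0(\beta)}\,d\beta>-\alpha\log2.\tag{2}$$

*Proof.* Zero is not a solution, so the equation reads $\alpha H=1$, where $H=[v]/q=(n+1/q)[\lambda^2]$.

We first show that $\partial_q[\lambda^2]\le0$. The conditional mean of $\lambda^2$ given $|u|=a$ is
$$j_n(a)=(1-p)\lambda(a)^2+p\lambda(-a)^2,\qquad p=\frac1{1+e^{(n+1)L}},\qquad L=\log\frac{\Phi(a)}{\Phi(-a)}.$$
Differentiating in $a$,
$$j_n'/p=2\lambda(-a)v(-a)-2\lambda(a)v(a)e^{(n+1)L}-(n+1)L'(1-p)\big(\lambda(-a)^2-\lambda(a)^2\big).$$
The right side decreases in $n$. At $n=0$ we have $j_0=\lambda(a)\lambda(-a)$, and $(\log j_0)'=\lambda(-a)-\lambda(a)-2a\le0$ because $v<1$. So every $j_n$ is nonincreasing, and
$$\partial_b[\lambda^2]=\operatorname{Cov}(j_n(|u|),u^2)/(2b^2)\le0.$$

Hence $\partial_qH<0$. Also $H\to\infty$ as $q\to0$, and $H\to0$ as $q\to1$ because $\varphi^2/\Phi$ is integrable. This gives existence and uniqueness, and the implicit function theorem gives analyticity. Since $\partial_nH=\operatorname{Cov}(v,\log\Phi)/q<0$, the solution strictly decreases in $n$.

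From $\partial_b\log\psi=([u^2]/b-1)/(2b)$ and (1),
$$\partial_q\Psi=\frac{n(n+1)(\alpha[v]-q)}{2(1-q)(1+nq)}.$$
Thus $\Lambda(n)=\max_q\Psi(n,q)$ and $\partial_\alpha\Lambda(n)=\log\psi(n,q_n)$. As $\psi(0,\cdot)=1$, it follows that $\partial_\alpha\Lambda'(0)=[\log\Phi]_{0,q_0}$. Both $\Lambda(n)$ and $\Lambda'(0)=\partial_n\Psi(0,q_0)$ vanish as $\alpha\to0$, because $q_n<\alpha$. This proves the equalities in (2). The inequality holds because $-[\log\Phi]_{0,q}$ is the mean binary entropy of $\Phi(U)$.

Finally, $\psi(n,q)^{1/n}\to1$ as $n\to\infty$ for each $q>0$. So $\liminf\Lambda(n)/n\ge\sup_{q>0}\frac12\log(1-q)=0$. Since $\Lambda(0)=0>\Lambda(1)$, the function is not affine. ∎

### 3.2 Theory: One Row

Fix the query $x=e_1$. Change the signs of the hyperplanes so that $Gx>0$ coordinatewise, and call the resulting law $\mathbb P$. The query's bucket and its mass are
$$C=\{z\in S^{d-1}:Gz>0\},\qquad Z=\sigma(C).$$
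Write $\langle\cdot\rangle$ for the uniform average over $C$, and put $\mu=\langle z\rangle$ and $t=x\cdot z$. Under $\mathbb P_n$, we draw $G$ with density $Z^n/\mathbb EZ^n$ and then draw $z,z',\dots$ independently and uniformly from $C$.

By rotation invariance we may also regard $x$ as drawn from $\sigma$. Given the hash function and the code of $x$, the query is then one more uniform point of its bucket. We call this *exchangeability*. It shows that $\mathbb EZ^{-1}$ is the expected number of nonempty cells. With Jensen's inequality, we get
$$\mathbb EZ^{-1}\le2^k,\qquad \mathbb EZ^n\ge2^{-kn}.\tag{3}$$

We write $A\approx A'$ if for every $\delta>0$ there is $c>0$ such that $|A-A'|>\delta$ has probability at most $e^{-cd}$ for large $d$. This relation survives any change of law with density at most $e^{o(d)}$.

**Lemma 3.2.** *For every bucket and every vector $a$ with $|a|\le1$,*
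$$\big\langle\mathbf 1\{|a\cdot(z-\mu)|>\delta\}\big\rangle\le4e^{-\delta^2(d-1)/8}.\tag{4}$$
*Uniformly for bounded $n\ge0$, under $\mathbb P_n$ we have $x\cdot z\approx x\cdot\mu\approx z\cdot z'\approx|\mu|^2$. Moreover, $\mathbb P_n(t>1-\eta)\le e^{-d}$ for some $\eta>0$ and all large $d$.*

*Proof.* Let $Y$ be a standard Gaussian vector conditioned on the cone over $C$. Then $Y=|Y|z$, with $|Y|\sim\chi_d$ independent of $z$. Hence
$$\mathbb E|Y|\;a\cdot(z-\mu)=a\cdot(Y-\mathbb EY)-(|Y|-\mathbb E|Y|)\,a\cdot z.$$
A standard Gaussian conditioned on a convex set is a 1-Lipschitz image of a standard Gaussian (Caffarelli, 2000). So each term on the right exceeds $s$ in absolute value with probability at most $2e^{-s^2/2}$. Since $(\mathbb E|Y|)^2\ge d-1$, this proves (4).

The relations $\approx$ follow from (4) with $a=x,z',\mu$, together with exchangeability. By (3), $\mathbb P_n(t>1-\eta)\le2^{k(n+1)}\sigma(t>1-\eta)$, and the cap has measure at most $(2\eta)^{(d-1)/2}$. ∎

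The next lemma identifies the common inner product. It allows a subexponential perturbation, which we will use to obtain exponential tail bounds.

**Lemma 3.3.** *Let $0\le n_d\to n$, and let $V=V_d\in C^1[-1,1]$ satisfy $\sup(|V|+|V'|)=o(d)$. Put $Z_V=\int_Ce^{V(x\cdot z)}d\sigma$. Under $\mathbb Q$, draw $G$ with density proportional to $Z_V^{n_d}$, and then draw $z,z',\dots$ independently from $e^{V}\sigma|_C/Z_V$. Then $t\to q_n$ in $\mathbb Q$-probability.*

*Let $\bar Z_V$ be defined without the last hyperplane. Then $\mathbb EZ_V^{n_d}/\mathbb E\bar Z_V^{n_d}\to\psi(n,q_n)$. Under $\mathbb Q$, the ratio $Z_V/\bar Z_V$ converges in law to $\Phi(u)$, where $u$ has law $[\cdot]_{n,q_n}$.*

*Proof.* **Removing a hyperplane.** Let $\bar{\mathbb Q}$ be the version of $\mathbb Q$ with $k-1$ hyperplanes. For any fixed number of sampled points, $V$ changes the density by a factor $e^{o(d)}$. So Lemma 3.2 transfers to $\mathbb Q$ and $\bar{\mathbb Q}$. Along a subsequence, all inner products between distinct points among $x,z,z',\dots$ converge jointly in law under $\bar{\mathbb Q}$ to one random variable $q\in[0,1-\eta]$.

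Let $g$ be an independent standard Gaussian vector. Let $p$ be the probability that $g\cdot z'>0$, given $g$ and the first $k-1$ hyperplanes. Then
$$(t,\ g\cdot x,\ g\cdot z,\ p)\Rightarrow(q,\ \xi_0,\ \xi_1,\ \Phi(U)),\qquad \xi_j=\sqrt{1-q}\,(U+\zeta_j).\tag{5}$$
Here $U\sim N(0,q/(1-q))$ given $q$, and the $\zeta_j$ are independent standard normals. To verify (5), write $p^j$ as the probability that $j$ fresh points all have positive inner product with $g$. The Gaussian vector of inner products converges in law because its covariance does. Since $p$ is bounded, these joint moments determine the limit.

Relative to $\bar{\mathbb Q}$ and the law of $g$, the $\mathbb Q$-density of $(G,z)$ is proportional to
$$L_d=2\cdot\mathbf 1\{g\cdot x>0,\ g\cdot z>0\}\,p^{n_d-1}.$$
By (5), $L_d\Rightarrow L=2\cdot\mathbf 1\{\xi_0,\xi_1>0\}\Phi(U)^{n-1}$. Integrating out $z$ leaves a bounded integrand, so
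$$\frac{\mathbb EZ_V^{n_d}}{\mathbb E\bar Z_V^{n_d}}=\mathbb EL_d=2\,\mathbb E[\mathbf 1\{g\cdot x>0\}p^{n_d}]\to\mathbb E\psi(n,q)=\mathbb EL.$$
Thus $L_d$ is uniformly integrable, and (5) holds under $\mathbb Q$ with its limit reweighted by $L/\mathbb EL$.

Under the reweighted law, $U$ has law $[\cdot]_{n,q}$ given $q$. Given also $U=u$, the variables $u+\zeta_0$ and $u+\zeta_1$ are independent and conditioned to be positive. Each has mean $u+\lambda$ and second moment $1+u^2+u\lambda$. By (1),
$$\mathbb E[\xi_0(\xi_1-q\xi_0)\mid q]=(1-q)\big[(u+\lambda)^2-q(1+u^2+u\lambda)\big]=(1-q)(1+nq)[v].\tag{6}$$

We also need uniform integrability of $(g\cdot x)(g\cdot z-t\,g\cdot x)$ under $\mathbb Q$. The density of $g\cdot x$ is at most a constant times $\varphi$. By symmetry of the hyperplanes, $\mathbb E_{\mathbb Q}(g\cdot z)^2\le\mathbb E_{\mathbb Q}\|G\|_{\rm op}^2/k$. This is $O(1)$, since $d\mathbb Q/d\mathbb P\le e^{O(d)}$ by (3) and $\mathbb P(\|G\|_{\rm op}>\sqrt k+\sqrt d+s)\le e^{-s^2/2}$. Hölder's inequality now bounds the product in $L^{3/2}$.

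**Shearing the bucket.** By rotating about $x$, take $z$ proportional to $se_1+e_2$, where $s=t/\sqrt{1-t^2}$. Put $M_s=I+se_1e_2^\top$ and $\tilde G=GM_s$. The conditions $Gx>0$ and $Gz>0$ say that the first two columns of $\tilde G$ are positive. On this fixed domain, the $\mathbb Q$-density of $(s,\tilde G)$ is proportional to
$$(1+s^2)^{-d/2}\,e^{V(t)}\,e^{-\|\tilde GM_s^{-1}\|_F^2/2}\,Z_V^{n_d-1}.$$
With $\gamma$ the standard Gaussian density on $\mathbb R^d$,
$$Z_V=\int_{\tilde Gy>0}e^{V((M_sy)_1/|M_sy|)}\,\gamma(M_sy)\,dy.$$
Differentiation gives $\partial_s\log Z_V=-d\langle z_1'z_2'\rangle_V+o(d)$, where $\langle\cdot\rangle_V$ averages over $z'$. The logarithmic derivative of the density in $s$ is therefore
$$\sum_iG_{i1}G_{i2}-d\,t\sqrt{1-t^2}-(n_d-1)\,d\,\langle z_1'z_2'\rangle_V+o(d),$$
with a uniform error term.

Integrate by parts in $s$ against $\chi(t)\sqrt{1-t^2}$, where $\chi\in C_c^1(-1,1)$, and divide by $d$. Since $\sqrt{1-t^2}\,e_2=z-tx$, we obtain
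$$\mathbb E_{\mathbb Q}\,\chi(t)\Big\{\tfrac kd(g\cdot x)(g\cdot z-t\,g\cdot x)-t(1-t^2)-(n_d-1)(x\cdot z')(z\cdot z'-t\,x\cdot z')\Big\}\to0.$$
In the limit, the last two terms sum to $-q(1-q)(1+nq)$. With (6), this gives
$$\mathbb E\big[\chi(q)\,\psi(n,q)(1-q)(1+nq)\,(\alpha[v]_{n,q}-q)\big]=0$$
for every $\chi$. By Lemma 3.1, $q=q_n$ almost surely. All subsequential limits agree, and the three claims follow. ∎

**Lemma 3.4.** *For each $n\ge0$, we have $d^{-1}\log\mathbb EZ^n\to\Lambda(n)$, and $d^{-1}\log Z\to\Lambda'(n)$ in $\mathbb P_n$-probability.*

*Proof.* Let $Z^{(j)}$ be the mass after $j$ hyperplanes. A new hyperplane splits the bucket into fractions $p$ and $1-p$. By exchangeability, the query falls in the two parts with these probabilities. Hence
$$2^{-n}\le\frac{\mathbb E(Z^{(j)})^n}{\mathbb E(Z^{(j-1)})^n}\le1,\qquad \mathbb E\frac{Z^{(j-1)}}{Z^{(j)}}\le2.$$
When $j/d\to\beta>0$, Lemma 3.3 with $V=0$ shows that the first ratio tends to $\psi(n,q_n(\beta))$. Telescoping, dominated convergence and (2) give the first claim. For $n>0$, Chernoff's bound gives the second.

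For $n=0$, Chernoff's bound gives $d^{-1}\log Z\le\Lambda'(0)+\epsilon$ w.h.p. The second inequality above makes $\log(Z^{(j)}/Z^{(j-1)})$ uniformly integrable. So Lemma 3.3 and (2) give $d^{-1}\mathbb E\log Z\to\Lambda'(0)$. Since $\log Z\le0$, these two facts imply convergence in probability. ∎

In particular, $\Lambda$ is convex. It is analytic and not affine, so it is strictly convex. Thus $I(n)=n\Lambda'(n)-\Lambda(n)$ increases strictly from $I(0)=0$. We define the **threshold** $\rho_c$ and the **index** $m\in[0,1]$ by
$$\rho_c=I(1),\qquad I(m)=\min(\rho,\rho_c).\tag{7}$$

We need one more identity. Let $\partial$ denote the derivative at $s=0$ when the first column $Gx$ of $G$ is multiplied by $e^s$. Changing variables in the Gaussian integrals for $Z$ and for $\mathbb EH(G)$ gives
$$\partial\log Z=d\langle t^2\rangle-1,\qquad \mathbb E[(|Gx|^2-k)H]=\mathbb E[\partial H].\tag{8}$$
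We use this only when $H$ and $\partial H$ are $O(e^{|Gx|^2/3})$ for fixed $d$, which justifies the differentiation.

**Lemma 3.5.** *Fix $n\in[0,1]$ and $\delta>0$, and let $B=\sigma\{z\in C:|x\cdot z-q_n|\ge\delta\}$. There is $c>0$ such that the following hold for large $d$.*

*(a) If $n>0$, then $\mathbb EB^n\le e^{-cd}\,\mathbb EZ^n$.*

*(b) If $n=0$, then $\mathbb EB^{n'}\le e^{n'd(\Lambda'(0)-c)}$ for some fixed $n'\in(0,1]$.*

*Moreover, if $n>0$, then $t\approx q_n$ and $|Gx|^2/d\approx\alpha+nq_n^2$ under $\mathbb P_n$.*

*Proof.* Suppose (a) or (b) fails. Along a subsequence there are then $n_d\in(0,1]$ and $\epsilon_d\ge0$ with $n_d\to n$, $n_dd\to\infty$, $\epsilon_d\to0$, and
$$\mathbb EB^{n_d}\ge e^{-\epsilon_dn_dd}\,\mathbb EZ^{n_d}.$$
In case (a), take $n_d=n$. In case (b), take $n'=c=1/j$ and diagonalize, using Lemma 3.4 and $j\Lambda(1/j)\to\Lambda'(0)$.

Choose a smooth $\chi$ with values in $[0,1]$ that equals $0$ when $|t-q_n|\le\delta/2$ and $1$ when $|t-q_n|\ge\delta$. Set $V=a_dd\chi$, where $a_d=\epsilon_d+(n_dd)^{-1/2}$. Then $Z_V\ge\max(Z,e^{a_dd}B)$, so
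$$\mathbb Q(|t-q_n|\le\delta/2)\le\frac{\mathbb E[Z_V^{n_d-1}Z]}{\mathbb EZ_V^{n_d}}\le\frac{\mathbb EZ^{n_d}}{e^{a_dn_dd}\,\mathbb EB^{n_d}}\le e^{-\sqrt{n_dd}}.$$
This contradicts Lemma 3.3.

Now let $n>0$. Since $Z^{n-1}B\le B^n$, part (a) gives $t\approx q_n$. Markov's inequality then gives $\langle t^2\rangle\approx q_n^2$.

Put $\Delta=|Gx|^2-k-ndq_n^2$ and $M(\theta)=\mathbb E_ne^{\theta\Delta}$. Let $\mathbb E^\theta$ denote expectation under $\mathbb P_n$ reweighted by $e^{\theta\Delta}$. Applying (8) to $H=Z^ne^{\theta\Delta}$ gives
$$(1-2\theta)(\log M)'(\theta)=n\,\mathbb E^\theta\big[d\langle t^2\rangle-1-dq_n^2\big]+2\theta(k+ndq_n^2).$$
By (3), $M(\pm1/4)\le e^{O(d)}$. Convexity then gives $|\log M(\theta)|\le K|\theta|d$ for $|\theta|\le1/4$ and some constant $K$. By Cauchy–Schwarz, for $|\theta|\le1/8$ an event of $\mathbb P_n$-probability at most $e^{-cd}$ has reweighted probability at most $e^{-cd/2+2K|\theta|d}$.

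So for each $\epsilon>0$ there is $\theta_0>0$ with $|(\log M)'|\le\epsilon d$ on $[-\theta_0,\theta_0]$ for large $d$. Chernoff's bound yields $\mathbb P_n(|\Delta|>2\epsilon d)\le2e^{-\epsilon\theta_0d}$. ∎

### 3.3 Theory: Many Rows

Let $C_r$ be the query's bucket in row $r$, with mass $Z_r$. Define
$$T=\sum_rZ_r,\qquad w_r=Z_r/T,\qquad \nu=\frac1T\sum_r\sigma|_{C_r}.$$
With unlimited data the sketch returns $\int f\,d\nu$, and row $r$ has weight $w_r$.

**Theorem 3.6.** *Let $m$ be given by (7).*

*(i) For every $\delta>0$ there is $c>0$ such that $\nu\{|x\cdot z-q_m|\ge\delta\}\le e^{-cd}$ w.h.p.*

*(ii) $\mathbb E\sum_rw_r^2\to1-m$.*

*(iii) If $0<\rho<\rho_c$, there are constants $s_d=e^{-d\Lambda'(m)+o(d)}$ such that $\mathbb Ee^{-as_dT}\to e^{-a^m}$ for all $a>0$. In this range, $T/\mathbb ET$ is exponentially small w.h.p.*

*Proof.* (i) Suppose first that $\rho>0$. For $0<n\le1$ and large $d$, Lemma 3.4 gives
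$$\mathbb P\big(|d^{-1}\log Z-\Lambda'(n)|\le\epsilon\big)\ge e^{-d(I(n)+2\epsilon)}.\tag{9}$$
If $n<m$ and $\epsilon$ is small, the number of such rows is binomial with diverging mean. So w.h.p.
$$d^{-1}\log T\ge\rho-I(n)+\Lambda'(n)-4\epsilon.$$
As $n\uparrow m$, the quantity $\rho-I(n)+\Lambda'(n)$ tends to $(\rho+\Lambda(m))/m$. Therefore $T^m\ge e^{-\epsilon d}R\,\mathbb EZ^m$ w.h.p., for every $\epsilon>0$.

Let $B=B(G)\ge0$ satisfy $\mathbb EB^m\le e^{-cd}\mathbb EZ^m$. Since $(\sum B_r)^m\le\sum B_r^m$, Markov's inequality shows that $\sum B_r/T$ is exponentially small w.h.p. Lemma 3.5(a) now gives (i). If $\rho=0$, use the same argument with the exponent $n'$ from Lemma 3.5(b) and the bound $T\ge Z_1\ge e^{d(\Lambda'(0)-\epsilon)}$, which holds w.h.p.

(ii) If an event $E$ for $G$ has $\mathbb P_m(E)\le e^{-cd}$, then $\sum_rw_r\mathbf 1\{G_r\in E\}\to0$ in probability. For $\rho>0$, take $B=Z\mathbf 1_E$ above. For $\rho=0$, use a union bound.

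Choose a row $r$ with probability $w_r$. By (i) and Lemmas 3.2 and 3.5 (or chi-squared concentration when $m=0$), this row satisfies
$$\langle t^2\rangle_r\to q_m^2,\qquad |\mu_r|^2\to q_m,\qquad (|G_rx|^2-k)/d\to mq_m^2\tag{10}$$
in probability. The last limit also holds in mean, since $R\,\mathbb E[|Gx|^2\mathbf 1\{|Gx|^2>Kd\}]\to0$ for large $K$.

Apply (8) to $H=w_r$ with the other rows held fixed, and sum over $r$:
$$\mathbb E\sum_rw_r(|G_rx|^2-k)=\mathbb E\sum_rw_r(1-w_r)\big(d\langle t^2\rangle_r-1\big).$$
Dividing by $d$ and using (10) gives $mq_m^2=q_m^2(1-\mathbb E\sum w_r^2)+o(1)$. Since $q_m>0$, this proves (ii).

(iii) Let $H=1-e^{-sZ}$ and $J(s)=\mathbb EH$. For $0<n<1$ we have $sZe^{-sZ}\le H\le(sZ)^n$. This upper bound, together with (9) at exponents slightly above $n$, shows that
$$d^{-1}\log s\to-\Lambda'(n)\quad\Longrightarrow\quad d^{-1}\log J(s)\to-I(n).\tag{11}$$

Take any sequence with $d^{-1}\log s\to-\Lambda'(m)$. If $\mathbb P_m(E)\le e^{-cd}$, then $\mathbb E[H\mathbf 1_E]\le s^m\,\mathbb EZ^m\,e^{-cd}=o(J(s))$. So in (8) we may replace $\langle t^2\rangle$ and $|Gx|^2/d$ by their limits from Lemma 3.5, treating $|Gx|^2>Kd$ as in (ii). This gives
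$$mq_m^2J(s)=q_m^2\,sJ'(s)+o(J(s)),$$
that is, $sJ'(s)/J(s)\to m$.

Define $s_d$ by $RJ(s_d)=1$. By (11) and monotonicity, $d^{-1}\log s_d\to-\Lambda'(m)$. Integrating the logarithmic derivative gives $RJ(as_d)\to a^m$. Hence
$$\mathbb Ee^{-as_dT}=(1-J(as_d))^R\to e^{-a^m}.$$
Finally, $d^{-1}\log(T/\mathbb ET)\to\Lambda(m)+(1-m)\Lambda'(m)-\Lambda(1)$ in probability. This is negative by strict convexity. ∎

**Theorem 3.7.** *Let the query $x\sim\sigma$ be independent of the data and the hashes. Then*
$$\mathbb E\big(F_R(x)-\hat f(x)\big)^2=\sum_{\ell\ge1}\|f_\ell\|^2\Big\{(q_m^\ell-q_1^\ell)^2+(1-m)(q_m^\ell-q_m^{2\ell})\Big\}+o(1).\tag{12}$$
*For fixed $\tau\in(0,1]$, uniformly in $R\ge1$,*
$$\mathbb E\big(A_{R,\tau}(x)-\hat f(x)\big)^2=\sum_{\ell\ge1}\|f_\ell\|^2\Big\{\big((\tau q_0)^\ell-q_1^\ell\big)^2+\frac{q_0^\ell-(\tau q_0)^{2\ell}}R\Big\}+o(1).\tag{13}$$

*Proof.* **Sampling error.** Let $K(z)=\sum_r\mathbf 1\{z\in C_r\}\le R$. Given $x$ and the hashes, $(NT)^{-1}\sum_iy_iK(X_i)$ has mean $\int f\,d\nu$ and variance at most $R/(NT)$. The same variance bound holds with every $y_i$ replaced by $1$.

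By Lemma 3.4 and Markov's inequality, w.h.p. at least half the rows have $Z_r\ge e^{d(\Lambda'(0)-\epsilon)}$. By (2) and $N\ge2^k$, the variance is then exponentially small. So $F_R(x)-\int f\,d\nu\to0$ in probability, and hence in $L^2$.

The case $R=1$ handles each term of $A_{R,\tau}$. Likewise, with variance bound $1/(N\,\mathbb EZ)$, we may replace $\hat f(x)$ by $\int f\,d\nu_\infty$, where $\nu_\infty\propto\kappa(x\cdot z)\sigma$. This measure is the law of $z$ under $\mathbb P_1$, so it concentrates at $x\cdot z=q_1$.

**Two facts about rotations.** If $(z,z')$ has a rotation-invariant law, the Funk–Hecke formula gives
$$\mathbb Ef(z)f(z')=\sum_\ell\|f_\ell\|^2\,\mathbb EP_\ell(z\cdot z'),\qquad P_\ell(t)=\mathbb E\big(t+i\sqrt{1-t^2}\,\zeta\big)^\ell,$$
where $\zeta$ is one coordinate of a uniform point on $S^{d-2}$. For $0\le q<1$, factoring the difference of $\ell$-th powers shows that
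$$\sup_\ell|P_\ell(t)-q^\ell|\le\frac{|t-q|+(d-1)^{-1/2}}{1-q}.$$
Thus $z\cdot z'\to q$ in probability implies $\mathbb Ef(z)f(z')=\Gamma(q)+o(1)$, uniformly in $f$, where $\Gamma(q)=\sum_\ell\|f_\ell\|^2q^\ell$.

Second, suppose that, given $x$, the law of $(z,z')$ is unchanged when $z'$ alone is rotated about $x$. Then $z\cdot z'-(x\cdot z)(x\cdot z')$ has second moment at most $1/(d-1)$.

**The NWS.** Draw $z,z'$ independently from $\nu$, each by first choosing a row with probability $w_r$. The rows coincide with probability $1-m+o(1)$, and in that case $z\cdot z'\to q_m$ by (4) and (10).

If the rows differ, the second fact applies, because rotating one $G_r$ about $x$ changes neither its law nor the weights. Then $z\cdot z'\to q_m^2$. Similarly, a point from $\nu$ and one from $\nu_\infty$ have limiting inner product $q_mq_1$, and two points from $\nu_\infty$ have $q_1^2$. Expanding the square gives
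$$(1-m)\Gamma(q_m)+m\Gamma(q_m^2)-2\Gamma(q_mq_1)+\Gamma(q_1^2)+o(1),$$
which is (12).

**Algorithm 1.** A uniform point $z$ in the bucket of $x_r$ satisfies $x_r\cdot z\to q_0$ by Lemma 3.3. Rotation about $x_r$ then gives $x\cdot z\to\tau q_0$. Two points from one row have limiting inner product $q_0$, and points from different rows have $(\tau q_0)^2$. The error is therefore
$$\tfrac1R\Gamma(q_0)+(1-\tfrac1R)\Gamma(\tau^2q_0^2)-2\Gamma(\tau q_0q_1)+\Gamma(q_1^2)+o(1),$$
which is (13). ∎

When $R=e^{o(d)}$, we have $m=0$, and (12) equals (13) with $\tau=1$ and $R=1$. The extra rows give no improvement in the limit. The error is present for ordinary labels: a halfspace $f(z)=\operatorname{sign}(z_1)$ has $\Gamma(q)\to\frac2\pi\arcsin q$, so (12) has a positive limit for every $\rho<\rho_c$.

We can now say how to size the sketch.

**Corollary 3.8.** *In (a) and (b), the query $x$ is fixed, and the $X_i$ may have any density $\omega$ relative to $\sigma$ with $\sup|\log\omega|=o(d)$.*

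*(a) If $\rho>\rho_c$, then $\mathbb E|F_R(x)-\hat f(x)|\to0$, uniformly over queries and label distributions.*

*(b) If $\rho<\rho_c$ and $y_i=\operatorname{sign}(x\cdot X_i-\frac{q_m+q_1}2)$, then $F_R(x)\to1$ and $\hat f(x)\to-1$ in probability. The same holds if the numerator and denominator are medians of means over a fixed number of equal groups.*

*(c) For uniform data and queries, Algorithm 1 with $\tau=q_1/q_0$ and $R\ge1/\epsilon^2$ satisfies $\mathbb E(A_{R,\tau}(x)-\hat f(x))^2\le\epsilon^2+o(1)$.*

*Proof.* The density $\omega$ changes each mass by a factor $e^{o(d)}$. So it affects neither the sampling estimate above nor any exponential bound.

(a) For independent centered variables and $1\le s\le2$, von Bahr and Esseen (1965) proved $\mathbb E|\sum\xi_r|^s\le2\sum\mathbb E|\xi_r|^s$. Apply this to the centered integrals $\xi_r=\int_{C_r}f\omega\,d\sigma-\mathbb E\int_{C_r}f\omega\,d\sigma$. Lemma 3.4 gives
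$$\frac{\mathbb E|\sum_r\xi_r|^s}{(R\,\mathbb EZ)^s}\le\exp\big\{d\,[\Lambda(s)-s\Lambda(1)-(s-1)\rho]+o(d)\big\}.$$
The bracket vanishes at $s=1$ and has derivative $\rho_c-\rho<0$ there. So the bound is exponentially small for some $s>1$. Use it for $f$ and for the constant $1$, and take the ratio.

(b) Here $m<1$, so $q_m>q_1$. Apply Theorem 3.6(i) to the sketch, and Lemma 3.5(a) with $n=1$ to $\hat f$. Each of a fixed number of groups has the same $\rho$, so w.h.p. its numerator lies between $1-o(1)$ and $1$ times its denominator. Medians preserve these inequalities.

(c) Lemma 3.1 gives $0<q_1/q_0<1$, and this choice cancels the first term in (13). ∎

The data in (b) are independent of the hashes, so the failure also occurs for some fixed datasets. This contradicts the data-independent error theorem of Daghaghi et al. Their proof uses the kernel sum in place of the sum of square roots in the RACE bound. It also bounds the numerator's deviation by a multiple of the denominator's. Neither step holds in general.

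### 3.4 Evaluating the Threshold

At $n=1$ the fixed-point equation is elementary. With $q=\cos\theta$, we have $\psi(1,q)=1-\theta/\pi$ and $[v]_{1,q}=\sin\theta/(\pi-\theta)$. So $q_1=\cos\theta$, where $(\pi-\theta)\cot\theta=\alpha$, and
$$\rho_c=\alpha\Big([\log\Phi]_{1,q_1}-\log\big(1-\tfrac\theta\pi\big)\Big)+\frac12\Big(\frac{q_1}{1+q_1}-\log(1+q_1)\Big).$$
As $\alpha\to\infty$, we have $\theta\sim\pi/\alpha$ and $b\sim2\alpha^2/\pi^2$. Dominated convergence gives
$$\rho_c\to\frac54-\frac{\log2}2+\sqrt\pi\int_{\mathbb R}\Phi^2\log\Phi\,du.$$
Numerically this is about $0.25$, or roughly $1.29^d$ rows.

For comparison, the RACE bound of Coleman and Shrivastava (2020) certifies constant relative error in the denominator once $R$ is of order $(\int\sqrt\kappa\,d\sigma/\int\kappa\,d\sigma)^2$. Taking the square root halves $\alpha$, and $\Lambda(1)=\log(\pi/\alpha)-1+o(1)$ as $\alpha\to\infty$. That bound therefore asks for roughly $4^d$ rows.

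## 4 Related Works

**Kernel Estimators:** Charikar and Siminelakis (2017) and Coleman and Shrivastava (2020) give sufficient numbers of hash tables through second moments. Kapralov et al. (2020) give a worst-case lower bound for spectral approximation by hashing. The two orders of division correspond to kernel forests and ordinary forests, which Scornet (2016) compares when cell counts are of similar size. Clemens-Sewall and O'Reilly (2026) bound the risk of finite kernel forests under covariate shift. We know of no earlier determination of the limiting error or the row threshold in our setting. Perturbing a query before hashing is an idea from near-neighbor search (Panigrahy, 2006); here it is calibrated to cancel a bias.

**Random Energy Models:** Condensation with squared weights $1-m$ and stable limits are familiar from Derrida's (1981) model and from Ben Arous, Bogachev and Molchanov (2005). Zavatone-Veth and Pehlevan (2024) and Biroli and Mézard (2024) bring this picture to kernel estimation, with the data points as the states. In our problem the data are plentiful and the states are the rows. Their energies are log-volumes of random polytopes, and identity (8) supplies the local tail regularity that exponential rates alone do not give. To leading order, $\rho_cd$ is the relative entropy of $\mathbb P_1$ from $\mathbb P$, in agreement with the importance sampling principle of Chatterjee and Diaconis (2018).

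**Perceptrons:** A bucket is the version space of a perceptron whose teacher is the query. The numbers $q_0$ and $q_1$ are the quenched and annealed overlaps of that model (Seung, Sompolinsky and Tishby, 1992), and Barbier et al. (2019) treat the quenched case rigorously. The formula for $\Lambda$ is due to Weigt and Engel (1996, equations 16–17), who derived it with replicas. We use it as a tool and include a proof, since we need the stability in Lemmas 3.3 and 3.5. Combining log-concavity with the removal of one constraint follows Shcherbina and Tirozzi (2003) and Talagrand (2011). The differential inequality in Lemma 3.5 is in the style of Chatterjee (2007).

## 5 Conclusion

Combining rows before dividing removes the bias of a single bucket only after $e^{\rho_cd+o(d)}$ rows. Below that point the NWS is a narrower smoother with nonvanishing variance, and (12) gives both effects exactly. Dividing first at a perturbed query removes both with a number of rows that does not grow with the dimension.

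The results are asymptotic, with $k$ proportional to $d$ and $N\ge2^k$. They do not address the training experiments of Daghaghi et al. The error formulas and the calibration of $\tau$ use uniform data, and calibrating Algorithm 1 for anisotropic data remains open.
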